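\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Loss}{\mathfrak{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\Train}{Train}

\title{A pointwise Effective Dimension for Over-parametrized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
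\maketitle

\begin{abstract}
The effective dimension measures a statistical model by a log-determinant of its Fisher matrix. We show that, for every model that is quadratic in its $d$ parameters, this quantity controls capacity up to a factor $\log d$, whatever the data and however degenerate the Fisher matrix. The main result is geometric: if the Fisher log-determinant at scale $\e$ is at most $k$ on an arbitrary set of parameters, the image of that set is covered by $(2d)^{Ck}$ balls of radius $\e$. It follows that the Fisher matrix at the trained parameter alone bounds the generalization error, also when $d$ is much larger than the sample size. The bound extends layer by layer to deep networks, and a converse determines the stochastic complexity up to a logarithm. The covering theorem is false in degree three. For polynomial models of any degree we prove a two-scale substitute that does not depend on $d$ at all, with the optimal ratio between the two scales.
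\end{abstract}

\section{Introduction}

Modern predictors often have far more parameters than training samples, while their Fisher information matrix has comparatively few large eigenvalues. It is an old idea that the complexity of a model should be read from this matrix \cite{mackay,rissanen}. The \emph{effective dimension} \cite{berezniuk,power,local} makes the idea quantitative at a finite scale $\e$, through a regularized log-determinant.

Datres, Leonardi, Figalli and Sutter \cite{datres} obtained a generalization bound of this kind that allows degenerate Fisher matrices. Their \emph{two-scale effective dimension} (2sED) contains a term $\zeta d$, and their theorem requires $\zeta\ge 2/3$. As they point out, it is informative only for under-parametrized models. Their experiments instead use $\zeta=0$, compute the result layer by layer, and find that it tracks the training error. A theory of the quantity that is actually computed should meet three demands:
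\begin{itemize}
\item[(Q1)] it should use one scale, and contain no term proportional to $d$;
\item[(Q2)] it should apply to a trained model through the Fisher matrix at that parameter, one layer at a time if the model is deep;
\item[(Q3)] it should have a converse, which selects the scale and accounts for the link with the training error.
\end{itemize}
For models that are linear in their parameters all this is classical, since the model is then an ellipsoid. The obstacle is curvature. The usual remedy cuts the parameter space into cubes on which the Fisher matrix is nearly constant, and the number of such cubes is exponential in $d$.

\textbf{Our contributions.} We meet (Q1)--(Q3) for models that are quadratic in their parameters. These include matrix factorization and low-rank adaptation under any design, attention scores, gated bilinear units and phase retrieval. Theorem \ref{cover} bounds the metric entropy by the one-scale effective dimension times $\log(2d)$, and is optimal. Theorem \ref{gen} deduces a fast-rate generalization bound from the Fisher matrix at a single point, and Theorem \ref{deep} extends it to networks of any depth with quadratic layers. Theorem \ref{twosided} gives matching lower bounds, up to logarithms, for the stochastic complexity and, in bilinear models, for the amount of noise that training can fit. Section \ref{sec:higher} shows that degree two is the exact range of the covering theorem. In every degree, Theorem \ref{poly} identifies the second scale that is needed for a bound free of $d$.

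\section{Related works}

The bounds of \cite{power,local} assume that the logarithm of the Fisher matrix is Lipschitz, and carry dimensional constants. The bound of \cite{datres} holds for general $C^{1,1}$ models under some boundedness conditions. It uses $C_d\,\e^{-d_\zeta(\e)}$ balls with $d_\zeta\ge 2d/3$, and has rate $(\log n/n)^{3/8}$. Dimension-free results are known for kernel models and ellipsoids \cite{zhang,mourtada}. For matrix factorization, flat minimizers are known to generalize under conditions on the design, such as restricted isometry \cite{ding}.

The closest statistical work is that of Li and Xu \cite{lixu}. They bound the generalization error of a fully connected network at each weight by the effective dimensions of its feature matrices, in a mixed empirical and population metric like ours. Each of their layers is linear in its own weights before the activation. What is new here is the treatment of layers whose tangent space rotates with their own weights; we claim no improvement for dense layers.

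Geometrically, Theorem \ref{cover} is a quantitative Sard theorem in the sense of Yomdin \cite{yomdin}. The version of Lerario, Rizzi and Tiberio \cite{lrt} tracks the number of variables, and its constant is exponential in $d$. They remark that degree two is special and expect the Sard property to be better behaved there. The covering bounds for polynomial images in \cite{zhangkileel} are expressed through dimension and degree, not through the spectrum at a finite scale.

Our main tool is the noncommutative Khintchine inequality \cite{lpp,tropp}. Its combination with Sudakov's inequality is standard (see the discussion in \cite{bandeira}) and bounds the entropy by a \emph{trace}, of order $\e^{-2}$, as in Maurey's empirical method. We upgrade the trace to a log-determinant. The alternating changes of metric in the proof are reminiscent of operator scaling \cite{gurvits}. The passage from coverings to generalization follows the ghost-sample method for data-dependent hierarchies \cite{luck}, and the form of the bound is that of optimistic rates \cite{srebro}. The use of locally decodable codes as an obstruction comes from \cite{bnr,outlaw}.

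\section{Preliminaries}

The letters $C,c$ denote positive universal constants, which may change from line to line; subscripts indicate dependence on a parameter. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\lambda_1\ge\lambda_2\ge\dots$ for eigenvalues. For a subset $T$ of a Euclidean space, $\cN(T,\e)$ is the least number of balls of radius $\e$ that cover $T$. Its \emph{Gaussian width} is $w(T):=\E\sup_{z\in T}\langle Z,z\rangle$, where $Z$ is a standard Gaussian vector.

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ with an arbitrary law $p$, and let $g(\theta,x)\in\R^m$ be a predictor with $\theta\in\Theta\subset\R^d$. The \emph{Fisher information matrix} of the model $p_\theta(\cdot|x)=N(g(\theta,x),I)$ and its empirical version are
\[
F(\theta):=\E_x\big[Dg(\theta,x)^TDg(\theta,x)\big],\qquad
F_n(\theta):=\frac1n\sum_{i=1}^nDg(\theta,x_i)^TDg(\theta,x_i),
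\]
where $D$ is the derivative in $\theta$. We assume that these expectations are finite. Given a loss $\Loss$, the \emph{population} and \emph{empirical risks} are
\[
R(\theta):=\E_{(x,y)\sim p}\,\Loss(g(\theta,x),y),\qquad R_n(\theta):=\frac1n\sum_{i=1}^n\Loss(g(\theta,x_i),y_i).
\]

In geometric statements we view a model as a map $g$ from $\R^d$ to a Hilbert space $H$, and put $F:=Dg^TDg$. Taking for $H$ the $L^2$ space of the inputs, or of the sample, gives back the two matrices above. We call $g$ \emph{quadratic} if it is a polynomial map of degree at most two. The image of a polynomial map spans a finite-dimensional space, so $H$ may be taken finite-dimensional. Its dimension never enters the estimates.

For comparison, the 2sED of \cite{datres}, written without their normalization of the trace of $F$, is
\[
d_\zeta(\e)=\zeta d+\frac{\log\E_\theta\det\big(I+\e^{\zeta-1}F(\theta)^{1/2}\big)}{|\log\e|},\qquad\theta\text{ uniform on }[0,1]^d.
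\]

\section{The pointwise effective dimension}

\begin{definition}
For a positive semidefinite matrix $G$, let
\[
\Lambda(G):=\log\det(I+G),\qquad \cD(G):=\inf_{t>0}\big\{t+\Lambda(G/t)\big\}.
\]
If the parameter set has diameter $\rho$, the \emph{pointwise effective dimension} at $\theta$ and at scale $\e$ is $\Lambda(\rho^2F(\theta)/\e^2)$. Its value \emph{at sample size} $n$ is
\[
\cD(n\rho^2F(\theta))=\inf_{\e>0}\big\{n\e^2+\Lambda(\rho^2F(\theta)/\e^2)\big\}.
\]
\end{definition}

We do not divide by $|\log\e|$, so these quantities are to be compared with logarithms of covering numbers. Both $\Lambda$ and $\cD$ depend only on the nonzero eigenvalues. Both are monotone, concave and subadditive, and grow by a factor at most $s$ when $G$ is multiplied by $s\ge1$. These facts are standard for $\Lambda$ and pass directly to $\cD$. Moreover $\Lambda(G)\le\Tr G$ and $\cD(G)\le2\sqrt{\Tr G}$, which together with subadditivity shows that $\cD$ is continuous.

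\begin{theorem}\label{cover}
Let $g:\R^d\to H$ be quadratic, let $S\subset\R^d$ be any set of diameter at most $\rho$, and let $\e>0$, $k\ge1$. Suppose that
\[
\log\det\Big(I+\frac{\rho^2}{\e^2}F(\theta)\Big)\le k\qquad\text{for all }\theta\in S.
\]
Then $S$ can be partitioned into at most $(2d)^{Ck}$ sets $S'$, each satisfying
\[
\diam g(S')\le\e,\qquad w(g(S'))\le C\e\sqrt{k\log(2d)}.
\]
In particular, $\log\cN(g(S),\e)\le Ck\log(2d)$.
\end{theorem}

The proof is given in Appendix \ref{appA}. Nothing is assumed about $F$ outside $S$, or about the size of the second derivative of $g$.

\begin{remark}
The exponent has the right order. Let $g(\theta)=(\theta_1^2,\dots,\theta_d^2)$ on the unit ball, let $k$ be an integer, and take $\e=1/(2\sqrt k)$. The log-determinant is at most $\Tr(4F/\e^2)\le64k$. A greedy choice gives $(cd/k)^{k/2}$ subsets of $\{1,\dots,d\}$ of size $k$ whose symmetric differences have size at least $k$. The images of their normalized indicators are at distance at least $2\e$ from each other.
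\end{remark}

\begin{remark}
The idea of the proof is that the tangent ellipsoid $\theta\mapsto Dg(\theta)Dg(\theta)^T$ of a quadratic map is again a quadratic map. After a change of metric on the parameters, the Khintchine inequality applies to it. This locates the leading tangent directions to constant accuracy among $(2d)^{Ck}$ candidates, although the Grassmannian is vastly larger. We then discount these directions in the target and repeat at the next dyadic scale. The costs of the successive scales add up to the log-determinant.
\end{remark}

At the price of a polynomial change of scale, the maximum over $\theta$ can be replaced by the average that is computed before training. This gives a covering bound by the 2sED with $\zeta=0$.

\begin{corollary}\label{avg}
Let $g$ be quadratic, $0<\e<1$ and $\e'=\e/(3d^{3/2})$. Then
\[
\log\cN\big(g([0,1]^d),\e\big)\le C\log(2d)\,\big(1+d_0(\e')\,|\log\e'|\big).
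\]
\end{corollary}

\section{Generalization bounds}

We work under two hypotheses:
\begin{itemize}
\item[(i)] $g(\cdot,x)$ is quadratic, with coefficients that are measurable in $x$, and $\Theta$ has diameter at most $\rho$;
\item[(ii)] $\Loss$ is measurable with values in $[0,1]$, and $\sqrt{\Loss(\cdot,y)}$ is $a$-Lipschitz for all $y$.
\end{itemize}
Hypothesis (ii) holds for the truncated square loss. It also holds for the squared ramp loss, which lies between the classification error and the margin error. The model need not contain the law of the data.

\begin{theorem}\label{gen}
Assume (i)--(ii) and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,
\begin{equation}\label{eq:gen}
\Big(\sqrt{R(\theta)}-\sqrt{R_n(\theta)}\Big)^2\le\frac{C\log(2d)\,\Big(1+\cD\big(na^2\rho^2(F(\theta)+F_n(\theta))\big)\Big)+8\log(1/\delta)}{n}.
\end{equation}
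\end{theorem}

The proof is given in Appendix \ref{appB}.

\begin{remark}
The bound applies to the output of any training algorithm. If $b$ denotes the right-hand side, then $|R-R_n|\le2\sqrt{R_nb}+b$. Fix $\delta$, and suppose that the eigenvalues of $a^2\rho^2(F+F_n)$ at the trained parameter are at most $i^{-\beta}$, with $\beta>1$. Then $b=O(n^{-\beta/(\beta+1)}\log d)$, the usual rate for a fixed kernel with that spectrum, up to the logarithm. If the matrix has rank $r$ and bounded norm, then $b=O(r\log n\log d/n)$. The number of parameters may grow faster than any power of $n$.
\end{remark}

\begin{remark}
The matrix $F$ involves no labels, and it cannot be dropped. Let $x$ be uniform on $\{1,\dots,2n\}$, $g(\theta,x)=\theta_x^2$, $\Theta=[0,1]^{2n}$ and $\Loss=\min(1,g^2)$. The parameter equal to $0$ on the sample and to $1$ elsewhere has $F_n=0$, $R_n=0$ and $R\ge1/2$.
\end{remark}

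We turn to the converse. Fix inputs $x_1,\dots,x_n$ and take scalar outputs. The \emph{stochastic complexity} of the model, which is its minimax regret for the logarithmic loss, is
\[
\Comp:=\log\int_{\R^n}\sup_{\theta\in\Theta}\prod_{i=1}^np_\theta(y_i|x_i)\,dy.
\]
For labels $y_i=g(\theta^*,x_i)+Z_i$ with standard Gaussian noise, the \emph{training error} is
\[
\Train(\theta^*):=\E\min_{\theta\in\Theta}\frac1n\sum_{i=1}^n\big(y_i-g(\theta,x_i)\big)^2.
\]

\begin{theorem}\label{twosided}
Let $g$ be quadratic, let $\Theta$ be a closed ball of diameter $\rho$, and set $\cD^*:=\max_\Theta\cD(n\rho^2F_n(\theta))$. Then, for every design,
\begin{equation}\label{eq:comp}
c\,\cD^*\le\Comp\le C\log(2d)\,(1+\cD^*).
\end{equation}
Suppose in addition that $g$ is bilinear in $\theta=(u,v)$ and that $\Theta$ is centered at $0$. With $\mu:=\max_\Theta\lambda_1(n\rho^2F_n(\theta))$, the training error on pure noise satisfies
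\begin{equation}\label{eq:train}
\frac{c\,\cD^*}{n\log(2+\mu)}\le1-\Train(0)\le\frac{C\log(2d)\,(1+\cD^*)}{n}.
\end{equation}
The upper bound in \eqref{eq:train} holds for every quadratic $g$ and every $\theta^*\in\Theta$.
\end{theorem}

The proof is given in Appendix \ref{appC}.

\begin{remark}
Rissanen's formula \cite{rissanen}, which motivated the effective dimension, evaluates $\Comp$ for a fixed nondegenerate model as $n\to\infty$. Estimate \eqref{eq:comp} is coarser, but it holds at every sample size and for singular models. It also identifies the relevant covering radius, whose role was left open in \cite{datres}: it is the $\e$ at which $n\e^2$ and the effective dimension balance.
\end{remark}

\section{The effective dimension of a deep Markovian model}

Consider a network with $L$ layers and parameters $\theta=(\theta_1,\dots,\theta_L)\in\Theta_1\times\dots\times\Theta_L\subset\R^d$:
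\[
h_0=0,\qquad h_j=g_j(\theta_j,h_{j-1},x)\in\R^{m_j},\qquad g(\theta,x)=h_L.
\]
Activations, pooling and normalization are absorbed in the dependence of $g_j$ on $h_{j-1}$. Injected noise can be treated as part of $x$. We replace (i) by the following hypotheses, with positive constants $\rho_j,a_j$:
\begin{itemize}
\item[(iii)] $g_j(\cdot,h,x)$ is quadratic, with coefficients that are continuous in $h$ and measurable in $x$, and $\Theta_j$ has diameter at most $\rho_j$;
\item[(iv)] for $j\ge2$, the map $h\mapsto g_j(\theta_j,h,x)$ is $a_j$-Lipschitz for all $\theta_j\in\Theta_j$ and all $x$;
\item[(v)] for $j\ge2$, either $g_j$ is affine in $\theta_j$, or $h\mapsto\rho_jDg_j(\theta_j,h,x)$ is likewise $a_j$-Lipschitz for the Frobenius norm.
\end{itemize}
Here $Dg_j$ is the derivative in $\theta_j$. Define the layerwise Fisher matrices
\[
F_j(\theta):=\E_x\big[Dg_j(\theta_j,h_{j-1},x)^TDg_j(\theta_j,h_{j-1},x)\big],
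\]
and let $F_{j,n}$ be their empirical versions. Adding $N(0,\sigma^2I)$ noise to each $h_j$ gives a Markovian model as in \cite{datres}, with a block diagonal Fisher matrix. The $F_j$ are these blocks, multiplied by $\sigma^2$ and evaluated at $\sigma=0$.

\begin{theorem}\label{deep}
Assume (ii)--(v), and put $A_j:=a\prod_{l=j+1}^L(3a_l)$. With probability at least $1-\delta$, simultaneously for all $\theta$ and all $\e>0$,
\[
\Big(\sqrt{R(\theta)}-\sqrt{R_n(\theta)}\Big)^2\le C\log(2d)\Bigg[\e^2+\frac Ln+\frac1n\sum_{j=1}^L\Lambda\Big(\frac{A_j^2\rho_j^2}{\e^2}\big(F_j(\theta)+F_{j,n}(\theta)\big)\Big)\Bigg]+\frac{8\log(1/\delta)}n.
\]
\end{theorem}

The proof is given in Appendix \ref{appB}. The sum is a pointwise counterpart of the lower 2sED of \cite{datres} at $\zeta=0$, and its matrices are computed in one forward pass. The Lipschitz constants affect only the resolution at which each block is read.

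\section{Models of higher degree}\label{sec:higher}

\textbf{Failure of the pointwise bounds.} The following is a finite version of Kupka's example \cite{kupka}. Let $x$ be uniform on $\{1,\dots,d\}$ and $g(\theta,x)=(3\theta_x-\theta_x^3)/2$. On $S=\{-1,1\}^d$ both $F$ and $F_n$ vanish, yet $g(S)$ has $2^d$ points. So Theorem \ref{cover} fails for cubic maps. Theorem \ref{gen} fails as well: take $d=2n$, $\Loss=\min(1,(g-1)^2)$, and $\theta$ equal to $1$ on the sample and to $-1$ elsewhere.

\textbf{Failure on the whole cube.} Controlling the Fisher matrix at every point of the cube does not repair the theorem.

\begin{proposition}\label{ldc}
For every $A>0$ there are arbitrarily large $d$ and cubic maps $g$ such that $d\,\Tr F(\theta)\le C$ on all of $[0,1]^d$, while $\log\cN(g([0,1]^d),1/8)\ge(\log d)^A$.
\end{proposition}

Since $\rho^2=d$, the effective dimension of these models at scale $1/8$ is bounded by a universal constant.

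\textbf{The optimal second scale.} In any degree, the number of parameters disappears altogether if the Fisher matrix is read at a finer scale than the covering radius.

\begin{theorem}\label{poly}
Let $g:\R^d\to H$ be a polynomial map of degree at most $q$, let $B$ be the unit ball, let $k\ge1$ be an integer and $\e>0$. Suppose that for every $\theta\in B$ the matrix $F(\theta)$ has at most $k$ eigenvalues larger than $\e^2$, and none larger than $\mu$. Then
\[
\log\cN\big(g(B),\,C_q\,k^{(q-1)/2}\e\big)\le C_q\,k\log\big(2k(1+\mu/\e^2)\big).
\]
If $(q-1)/2$ is replaced by a smaller exponent, no bound independent of $d$ holds.
\end{theorem}

Both results are proved in Appendix \ref{appD}. Theorem \ref{poly} applies to the end-to-end Fisher matrix of deep linear, polynomial and tensor networks. For instance, suppose that $\lambda_i(F)\le i^{-\beta}$ on $B$. If $\beta>q-1$, the entropy at a small radius $\eta$ is $O(\eta^{-2/(\beta-q+1)}\log(1/\eta))$, uniformly in $d$. If $\beta=q-1$, it can be unbounded.

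\section{Conclusions}

For quadratic models, the Fisher log-determinant plays the same role as for linear ones, up to one factor $\log d$. It bounds covering numbers at a single scale, it bounds the generalization error at each trained parameter, and it determines the stochastic complexity. Deep networks with quadratic layers inherit the generalization bound in modular form. From degree three on the one-scale statement is false, and a bound free of $d$ requires two scales in the ratio $k^{(q-1)/2}$.

\textbf{Limitations and Future perspectives.} We have not optimized the constants and make no numerical claims. Theorem \ref{deep} has no matching lower bound, and its resolution deteriorates geometrically with depth. The lower bound in \eqref{eq:train} concerns noise, and does not predict how well a given signal is approximated. Finally, for $q\ge3$ we have not determined how far the exponent in Theorem \ref{poly} can be lowered when powers of $\log d$ are allowed.

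\begin{thebibliography}{99}\small
\bibitem{local} A. Abbas, D. Sutter, A. Figalli, S. Woerner. Effective dimension of machine learning models. arXiv:2112.04807, 2021.
\bibitem{power} A. Abbas, D. Sutter, C. Zoufal, A. Lucchi, A. Figalli, S. Woerner. The power of quantum neural networks. \emph{Nature Comput. Sci.} 1, 2021.
\bibitem{bandeira} A. S. Bandeira, S. Gopi, H. Jiang, K. Lucca, T. Rothvoss. A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633, 2024.
\bibitem{berezniuk} O. Berezniuk, A. Figalli, R. Ghigliazza, K. Musaelian. A scale-dependent notion of effective dimension. arXiv:2001.10872, 2020.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{outlaw} J. Bri\"et, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. \emph{Theory Comput.} 15, 2019.
\bibitem{bnr} J. Bri\"et, A. Naor, O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. \emph{Electron. Res. Announc. Math. Sci.} 19, 2012.
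\bibitem{datres} M. Datres, G. P. Leonardi, A. Figalli, D. Sutter. A two-scale complexity measure for deep learning models. arXiv:2401.09184, 2024.
\bibitem{ding} L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. \emph{Inf. Inference} 13, 2024.
\bibitem{efremenko} K. Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{gurvits} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} 69, 2004.
\bibitem{kupka} I. Kupka. Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds. \emph{Proc. Amer. Math. Soc.} 16, 1965.
\bibitem{lrt} A. Lerario, L. Rizzi, D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.
\bibitem{lixu} S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
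\bibitem{lpp} F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 1991.
\bibitem{mackay} D. J. C. MacKay. Bayesian interpolation. \emph{Neural Comput.} 4, 1992.
\bibitem{mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{rissanen} J. Rissanen. Fisher information and stochastic complexity. \emph{IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{luck} J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{srebro} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
\bibitem{tropp} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
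\bibitem{zhang} T. Zhang. Learning bounds for kernel regression using effective data dimensionality. \emph{Neural Comput.} 17, 2005.
\bibitem{zhangkileel} Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
\end{thebibliography}

\appendix

\section{Proof of the covering theorem}\label{appA}

We use two classical facts. The first is the noncommutative Khintchine inequality \cite[Theorem 4.1.1]{tropp}: for symmetric $d\times d$ matrices $S_i$ and independent standard Gaussians $Z_i$,
\begin{equation}\label{eq:nck}
\E\Big\|\sum_iZ_iS_i\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_iS_i^2\Big\|^{1/2}.
\end{equation}
The second is Sudakov's inequality $\eta^2\log\cN(T,\eta)\le Cw(T)^2$, see \cite[Chapter 13]{blm}. We write $P_V$ for the orthogonal projection onto $V$, and
\[
\kappa(G):=\sum_i\min(1,\lambda_i(G)).
\]
The function $\kappa$ is monotone and depends only on the nonzero eigenvalues.

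\begin{lemma}\label{trace}
Let $f$ be a symmetric bilinear map from $\R^d\times\R^d$ to a Euclidean space, let $M\succ0$ and $s>0$. Let $U\subset\R^d$ satisfy
\[
x^TMx\le3,\qquad\|f(x,\cdot)M^{-1/2}\|_F\le s\qquad(x\in U).
\]
Then $w(\{f(x,x):x\in U\})\le4s\sqrt{2\log(2d)}$. For every $\eta>0$, the set $U$ splits into at most $(2d)^{Cs^2/\eta^2}$ parts, on each of which the values $f(x,x)$ have diameter at most $\eta$.
\end{lemma}

\begin{proof}
After a linear change of variables, $M=I$. Let $S_i$ be the symmetric matrices of the coordinates of $f$, and $W=\sum_iS_i^2$, so that $x^TWx=\|f(x,\cdot)\|_F^2$. Put $P=(I+W/s^2)^{-1/2}$. Then $|P^{-1}x|^2\le4$ on $U$, whence
\[
\langle Z,f(x,x)\rangle\le4\Big\|\sum_iZ_iPS_iP\Big\|\qquad(x\in U).
\]
Since $P^2\preceq I$, we have $\sum_i(PS_iP)^2\preceq PWP\preceq s^2I$. The first claim follows from \eqref{eq:nck}, and the second from Sudakov's inequality.
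\end{proof}

The next lemma locates the leading tangent directions.

\begin{lemma}\label{tangent}
Let $b:\R^d\times\R^d\to H$ be symmetric and bilinear, and write $A_x=b(x,\cdot)$. Let $M\succeq I$ and $k\ge1$, and let $U\subset\R^d$ satisfy
\[
x^TMx\le2,\qquad\|A_xM^{-1/2}\|_F^2\le16k,\qquad\kappa(A_xA_x^T)\le k\qquad(x\in U).
\]
Then there are a matrix $\tilde M\succeq M$, with $x^T\tilde Mx\le3$ on $U$, and a partition of $U$ into at most $(2d)^{Ck}$ parts with the following property. Each part $U'$ admits a subspace $V\subset H$ with $\dim V\le k$ and
\[
\|P_{V^\perp}A_x\tilde M^{-1/2}\|_F^2\le3k\qquad(x\in U').
\]
\end{lemma}

\begin{proof}
Define $W\succeq0$ by $x^TWx=\|A_xM^{-1/2}\|_F^2$, and put $\tilde M=M+W/(16k)$. Then $x^T\tilde Mx\le3$ on $U$. In the variable $u=\tilde M^{1/2}x$, set $B_u=A_x\tilde M^{-1/2}$. The symmetry of $b$ gives $B_uv=B_vu$. Since $\|B_u\|_F^2\le x^TWx$, we have
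\begin{equation}\label{eq:global}
\|B_u\|_F^2\le16k|u|^2\quad\text{for all }u\in\R^d,\qquad\|B_u\|_F^2\le16k\quad\text{for }u\in\tilde U:=\tilde M^{1/2}U.
\end{equation}

Now consider $K_u:=B_uB_u^T=f(u,u)$, where $f(u,v)=\frac12(B_uB_v^T+B_vB_u^T)$ takes values in the operators on $H$, with the Frobenius norm. Let $(e_j)$ and $(o_i)$ be orthonormal bases of $\R^d$ and $H$. For $u\in\tilde U$, put $v_i=B_u^To_i$. Using $B_{e_j}v_i=B_{v_i}e_j$ and both parts of \eqref{eq:global}, we get
\[
\|f(u,\cdot)\|_F^2\le\sum_j\|B_{e_j}B_u^T\|_F^2=\sum_{i,j}|B_{e_j}v_i|^2=\sum_i\|B_{v_i}\|_F^2\le16k\sum_i|v_i|^2\le(16k)^2.
\]
Lemma \ref{trace}, with $s=16k$ and $\eta=\sqrt k$, splits $\tilde U$ into at most $(2d)^{Ck}$ parts on which $\|K_u-K_{u'}\|_F\le\sqrt k$.

Since $\tilde M\succeq I$, we have $K_u\preceq A_xA_x^T$, so $\kappa(K_u)\le k$ on $\tilde U$. Write $K_u=K_u^++K_u^-$, separating the eigenvalues larger than $1$ from the others. Then $\rank K_u^+\le k$ and $\Tr K_u^-\le k$. In a given part, fix a point $u'$, let $V$ be the range of $K_{u'}^+$, and put $\Pi=P_{V^\perp}$. For $u$ in the same part, let $E$ be the orthogonal projection onto the range of $\Pi K_u^+$. Then $E\preceq\Pi$ and $\|E\|_F\le\sqrt k$, so
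\[
\Tr(\Pi K_u^+)=\Tr(EK_u^+)\le\Tr(EK_u)\le\Tr(EK_{u'})+k\le\Tr K_{u'}^-+k\le2k.
\]
Adding $\Tr(\Pi K_u^-)\le k$ gives $\|\Pi B_u\|_F^2=\Tr(\Pi K_u)\le3k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cover}]
\emph{Step 1: normalization.} By scaling and translation, assume $\rho=1$, $0\in S$ and $g(0)=0$. Replace $g$ by $3g/\e$ and $k$ by $9k$. It then suffices to assume $\Lambda(F)\le k$ on $S$, and to find parts whose images have diameter at most $3$ and width at most $C\sqrt{k\log(2d)}$.

Write $g(\theta)=J\theta+f(\theta,\theta)$, with $J=Dg(0)$ and $f$ symmetric bilinear. For $x=(x_0,x')$ and $y=(y_0,y')$ in $\R^{1+d}$, put
\[
b(x,y)=x_0Jy'+y_0Jx'+2f(x',y'),\qquad A_x=b(x,\cdot).
\]
For $\theta\in S$ and $x=(1,\theta)/\sqrt2$ we have $|x|\le1$, $b(x,x)=g(\theta)$ and $\sqrt2A_xy=y_0J\theta+Dg(\theta)y'$. Hence $A_xA_x^T\preceq JJ^T+Dg(\theta)Dg(\theta)^T$. As $0\in S$, this gives
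\begin{equation}\label{eq:2k}
\Lambda(A_xA_x^T)\le2k.
\end{equation}
Let $U$ be the set of these points $x$. Passing from $d$ to $d+1$ only affects the constants.

\emph{Step 2: fixing the spectral profile.} Let $t_*=\lceil3k\rceil$. By \eqref{eq:2k}, $\Tr A_xA_x^T\le e^{2k}\le2^{t_*}$. For $t=0,\dots,t_*$ put
\[
k_t=1+\lfloor\kappa(2^{-t}A_xA_x^T)\rfloor.
\]
This sequence is nonincreasing in $t$. Since $\sum_{t\ge0}\min(1,2^{-t}\lambda)\le6\log(1+\lambda)$ for $\lambda\ge0$, we have
\begin{equation}\label{eq:sum}
\sum_{t=0}^{t_*}k_t\le t_*+1+12k\le17k.
\end{equation}
There are at most $2^{17k}$ sequences of positive integers with such a sum. After splitting $U$, we may assume that $(k_t)$ does not depend on $x$.

\emph{Step 3: descent through the scales.} Let $r_t=\sum_{s>t}k_s$. We call $U'\subset U$ \emph{controlled at level $t$} if there are $M\succeq I$ on $\R^{1+d}$ and $Q=2^t(I+\Gamma)$ on $H$, with $\Gamma\succeq0$, such that
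\[
\rank\Gamma\le r_t,\qquad\det(I+\Gamma)\le16^{r_t},
\]
and, for all $x\in U'$,
\[
x^TMx\le2,\qquad\|Q^{-1/2}A_xM^{-1/2}\|_F^2\le16k_t.
\]
The set $U$ is controlled at level $t_*$, with $M=I$ and $\Gamma=0$.

Suppose that $U'$ is controlled at level $t\ge1$. Since $Q\succeq2^tI$, we have $\kappa(A_x^TQ^{-1}A_x)\le k_t$. So Lemma \ref{tangent} applies to $Q^{-1/2}b$, with $k_t$ in place of $k$. It gives $\tilde M$ and at most $(2d)^{Ck_t}$ parts, each with a subspace $V$. On such a part, define
\[
M'=\tfrac12(I+\tilde M),\qquad Q'=\tfrac12Q^{1/2}(I+15P_V)Q^{1/2}.
\]
Then $M'\succeq I$ and $x^TM'x\le\frac12(1+3)=2$. Also $Q'=2^{t-1}(I+\Gamma')$, where $\Gamma'=\Gamma+15\cdot2^{-t}Q^{1/2}P_VQ^{1/2}$. Thus $\rank\Gamma'\le r_{t-1}$ and $\det(I+\Gamma')=16^{\dim V}\det(I+\Gamma)\le16^{r_{t-1}}$. Finally,
\[
M'^{-1}\preceq2\tilde M^{-1},\qquad Q'^{-1}=2Q^{-1/2}\big(P_{V^\perp}+\tfrac1{16}P_V\big)Q^{-1/2}.
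\]
With $X=Q^{-1/2}A_x\tilde M^{-1/2}$, these give
\[
\|Q'^{-1/2}A_xM'^{-1/2}\|_F^2\le4\big(\|P_{V^\perp}X\|_F^2+\tfrac1{16}\|X\|_F^2\big)\le4(3k_t+k_t)\le16k_{t-1}.
\]
Each part is therefore controlled at level $t-1$. By induction and \eqref{eq:sum}, $U$ splits into at most $(2d)^{Ck}$ sets controlled at level $0$.

\emph{Step 4: the last scale.} Fix such a set, with $Q=I+\Gamma$, and let $z(x)=Q^{-1/2}b(x,x)$. Apply Lemma \ref{trace} with $s^2=16k_0$ and $\eta=1$. We obtain at most $(2d)^{Ck}$ parts, on each of which the values of $z$ have diameter at most $1$ and width at most $C\sqrt{k\log(2d)}$.

Let $V$ be the range of $\Gamma$, so that $\dim V\le17k$, and let $B_V$ be its unit ball. We have $P_{V^\perp}b(x,x)=P_{V^\perp}z(x)$. On each part, $P_Vb(x,x)$ lies in a translate of the ellipsoid $Q^{1/2}B_V$, which contains $B_V$. Comparing volumes, this ellipsoid is covered by at most $3^{\dim V}\det Q^{1/2}\le12^{17k}$ unit balls of $V$. Split each part according to these balls. On the resulting sets, the values $b(x,x)$ have diameter at most $\sqrt5$. Projections do not increase the Gaussian width, so their width is at most $C\sqrt{k\log(2d)}+\sqrt{\dim V}$.
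\end{proof}

\begin{proof}[Proof of Corollary \ref{avg}]
Fix $\theta\in[0,1]^d$, let $\theta'$ be uniform on the cube, and put $\theta''=(1-s)\theta'+s\theta$ with $s=1/(2d)$. The density of $\theta''$ on the cube is at most $(1-s)^{-d}\le2$. As $Dg$ is affine, $Dg(\theta)=2d\,(Dg(\theta'')-(1-s)Dg(\theta'))$, and so $F(\theta)\preceq8d^2(F(\theta'')+F(\theta'))$. Therefore
\[
\Lambda\big(dF(\theta)/\e^2\big)\le3\,\E\Lambda\big(F(\theta')/\e'^2\big)\le6\,\E\log\det\big(I+F(\theta')^{1/2}/\e'\big)\le6\,d_0(\e')|\log\e'|,
\]
where the last step is Jensen's inequality. Apply Theorem \ref{cover} with $\rho^2=d$.
\end{proof}

\section{Proof of the generalization bounds}\label{appB}

Theorem \ref{gen} is the case $L=1$ of Theorem \ref{deep}, so we prove the latter. Add an independent ghost sample, indexed by $n+1,\dots,2n$. Bold letters denote vectors and Jacobians stacked over the $2n$ points. Put
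\[
G_j(\theta)=A_j^2\rho_j^2\,\mathbf J_j(\theta)^T\mathbf J_j(\theta),\qquad\mathbf J_j(\theta)=D\mathbf g_j(\theta_j,\mathbf h_{j-1}(\theta)),
\]
and let $G(\theta)$ be block diagonal with blocks $G_j(\theta)$.

\begin{lemma}\label{layers}
Fix the $2n$ points and $k\ge1$. The set $\{\theta:\Lambda(G(\theta)/k)\le k\}$ splits into at most $(2d)^{C(k+L)}$ parts, on each of which the values of $\mathbf h_L$ have diameter at most $\sqrt k/a$.
\end{lemma}

\begin{proof}
First split according to the integers $k_j=1+\lfloor\Lambda(G_j/k)\rfloor$. Their sum is at most $k+L$, so there are at most $2^{k+L}$ classes. Put $\eta_j=\sqrt k/A_j$, so that $\eta_j=3a_j\eta_{j-1}$ for $j\ge2$. We refine the partition one layer at a time, until $\mathbf h_j$ has diameter at most $\eta_j$ on each part.

Let $S$ be a part obtained for layer $j-1$, or a class if $j=1$. Choose $\hat\theta\in S$ and consider the quadratic map $f=\mathbf g_j(\cdot,\mathbf h_{j-1}(\hat\theta))$. Let $\theta\in S$. If $j=1$, then $Df(\theta_1)=\mathbf J_1(\theta)$. If the layer is affine, then $Df(\theta_j)=\mathbf J_j(\hat\theta)$. Otherwise (v) gives $\rho_j\|Df(\theta_j)-\mathbf J_j(\theta)\|_F\le a_j\eta_{j-1}=\eta_j/3$. In all cases,
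\[
\Lambda\Big(\frac{\rho_j^2\,Df(\theta_j)^TDf(\theta_j)}{(\eta_j/3)^2}\Big)\le18k_j+2.
\]
Apply Theorem \ref{cover} to $\{\theta_j:\theta\in S\}$. It splits $S$ into at most $(2d)^{Ck_j}$ parts on which $f(\theta_j)$ has diameter at most $\eta_j/3$. By (iv), $|\mathbf h_j(\theta)-f(\theta_j)|\le\eta_j/3$. Hence $\mathbf h_j$ has diameter at most $\eta_j$ on each new part.
\end{proof}

\begin{proof}[Proof of Theorem \ref{deep}]
Let $\ell_i(\theta)$ be the loss at the $i$-th point, and set
\[
Y(\theta)=\Big(\sum_{i\le n}\ell_i\Big)^{1/2}-\Big(\sum_{i\le n}\ell_{n+i}\Big)^{1/2}.
\]
Fix the $2n$ points, and swap each pair $(i,n+i)$ independently with probability $1/2$. Let $s_i=\pm1$ record the swaps, and let $\E_s$ be the expectation over them. The swaps leave $G(\theta)$ unchanged.

For fixed $\theta$ we have $|Y|\le|X|$, where
\[
X=\frac{\sum_{i\le n}s_i(\ell_i-\ell_{n+i})}{(\sum_{i\le2n}\ell_i)^{1/2}},
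\]
with $X=0$ if all losses vanish. Since $(\ell_i-\ell_{n+i})^2\le\ell_i+\ell_{n+i}$, we have $\E_se^{\lambda X}\le e^{\lambda^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim N(0,1/2)$ gives $\E_se^{Y^2/4}\le\sqrt2$.

For integers $k\ge1$, let $S_k=\{\theta:k-1\le\cD(G(\theta))<k\}$. If $\theta\in S_k$, there is $t<k$ with $\Lambda(G/t)<k$, so $\Lambda(G/k)\le k$. Partition $S_k$ by Lemma \ref{layers}. By (ii), the vector $(\sqrt{\ell_i})_{i\le2n}$ has diameter at most $\sqrt k$ on each part. So $Y$ varies there by at most $\sqrt{2k}$, and $Y(\theta)^2\le2Y(\hat\theta)^2+4k$ for a representative $\hat\theta$ of the part. Therefore
\[
\E_s\sup_{\theta\in S_k}e^{Y(\theta)^2/8}\le\sqrt2\,e^{k/2}(2d)^{C(k+L)}.
\]
Let $\operatorname{pen}(\theta)=C_0\log(2d)\,(L+\cD(G(\theta)))$. On $S_k$ it is at least $\frac12C_0(k+L)\log(2d)$. If the universal constant $C_0$ is large enough, summing over $k$ shows that
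\[
\Xi:=\exp\sup_\theta\big(Y(\theta)^2/8-\operatorname{pen}(\theta)\big)
\]
satisfies $\E_s\Xi\le1$. The supremum is measurable, because the expression is continuous in $\theta$. The law of the $2n$ points is invariant under swaps, so $\E\,\Xi\le1$.

Let $\E'$ be the expectation over the ghost sample. By Markov's inequality, $\E'\Xi\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the concavity of $\cD$ give, for every $\theta$,
\[
\tfrac18\,\E'Y(\theta)^2\le C_0\log(2d)\big(L+\cD(\E'G(\theta))\big)+\log(1/\delta).
\]
Here $\E'G_j=nA_j^2\rho_j^2(F_j+F_{j,n})$. The triangle inequality in $L^2$ gives $n(\sqrt R-\sqrt{R_n})^2\le\E'Y^2$. To conclude, take $t=n\e^2$ in the definition of $\cD$.
\end{proof}

\section{Proof of the two-sided estimates}\label{appC}

Let $\varphi$ be the standard Gaussian density, and put $\Comp(T)=\log\int\sup_{z\in T}\varphi(y-z)\,dy$. This functional is monotone, invariant under isometries and additive on products. It does not increase under coordinate projections, as one sees by moving the integral over the deleted coordinates inside the supremum. Consequently,
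\begin{equation}\label{eq:mink}
\Comp(\alpha_1T+\dots+\alpha_4T)\le4\Comp(T)\qquad\text{if }\textstyle\sum_i\alpha_i^2=1.
\end{equation}
We also have
\begin{equation}\label{eq:width}
\Comp(T)\le w(T)+\tfrac12(\diam T)^2.
\end{equation}
Indeed, we may assume $0\in T$. Then $e^{\Comp(T)}=\E\exp\sup_{z\in T}(\langle Z,z\rangle-|z|^2/2)$. Drop the last term and use the bound $\E e^{f(Z)}\le e^{\E f(Z)+s^2/2}$ for $s$-Lipschitz $f$ \cite[Theorem 5.5]{blm}. Stronger forms of these facts, and estimates for ellipsoids, are in \cite{mourtada}. We include the short argument that we need.

\begin{lemma}\label{ell}
Let $\mathcal E$ be the image of the unit ball under a linear map $A$, and let $G=A^TA$. Then
\[
\Comp(\mathcal E)\ge c\,\cD(G),\qquad\E\max_{z\in\mathcal E}\big(2\langle Z,z\rangle-|z|^2\big)\ge\frac{c\,\cD(G)}{\log(2+\lambda_1(G))}.
\]
\end{lemma}

\begin{proof}
Assume $G\ne0$, and let $\lambda_i$ be its positive eigenvalues. Choose $t>0$ such that $t=\sum_im_i$, where $b_i=\lambda_i/t$ and $m_i=b_i/(1+b_i)$. Put $l_i=b_i/\sqrt{1+b_i}$. Since $\sum_il_i^2/\lambda_i=1$, the ellipsoid contains the box $\prod_i[-l_i,l_i]$ along its axes. As $l_i\ge\sqrt{1+b_i}-1$,
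\[
\Comp(\mathcal E)\ge\sum_i\log\big(1+\sqrt{2/\pi}\;l_i\big)\ge\frac{\Lambda(G/t)}{\sqrt{2\pi}}.
\]
Moreover $t\le\Lambda(G/t)$, so $\cD(G)\le2\Lambda(G/t)$. This proves the first claim.

The point with coordinates $z_i=\sqrt{2/\pi}\,\operatorname{sign}(Z_i)\,m_i$ lies in the box, and satisfies $\E(2\langle Z,z\rangle-|z|^2)\ge2t/\pi$. From $t\ge m_1$ we get $b_1\le1+\lambda_1$. Since $\log(1+b_i)\le m_i(1+\log(1+b_i))$, it follows that $\cD(G)\le t\,(2+\log(2+\lambda_1))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twosided}]
We may take $\Theta$ to be the unit ball $B$, so that $\rho=2$. Let $\mathbf g(\theta)=(g(\theta,x_i))_{i\le n}$ and $T=\mathbf g(B)$. Then $D\mathbf g^TD\mathbf g=nF_n$ and $\Comp=\Comp(T)$.

With $k=1+\cD^*$ we have $\Lambda(n\rho^2F_n/k)\le k$ on $B$. Apply Theorem \ref{cover} to $\mathbf g$ with $\e^2=k$, and apply \eqref{eq:width} to each part. Since $e^{\Comp}$ is subadditive on unions, $\Comp\le Ck\log(2d)$. With $y=\mathbf g(\theta^*)+Z$, Jensen's inequality gives
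\[
n(1-\Train(\theta^*))=2\,\E\log\frac{\sup_{z\in T}\varphi(y-z)}{\varphi(y-\mathbf g(\theta^*))}\le2\Comp.
\]
This proves both upper bounds.

Since $\mathbf g$ is quadratic, for $\theta,v\in B$ we have
\[
D\mathbf g(\theta)v=2\mathbf g\big(\tfrac{\theta+v}2\big)-2\mathbf g\big(\tfrac{\theta-v}2\big)-\mathbf g\big(\tfrac v2\big)+\mathbf g\big(-\tfrac v2\big).
\]
By \eqref{eq:mink}, $\Comp(D\mathbf g(\theta)B/\sqrt{10})\le4\Comp(T)$. Lemma \ref{ell} now gives the lower bound in \eqref{eq:comp}.

In the bilinear case, let $(u,v)$ attain $\cD^*$, and put $A=\frac12\mathbf g(u,\cdot)$ and $A'=\frac12\mathbf g(\cdot,v)$. The images of the unit balls under $A$ and $A'$ lie in $T$; for example, $Av'=\mathbf g(u/\sqrt2,v'/\sqrt2)$. At $(u,v)$ we have $\rho^2D\mathbf gD\mathbf g^T=16(AA^T+A'A'^T)$. So one of $\cD(AA^T)$ and $\cD(A'A'^T)$ is at least $\cD^*/32$. Finally $n(1-\Train(0))=\E\max_{z\in T}(2\langle Z,z\rangle-|z|^2)$, and Lemma \ref{ell} applies.
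\end{proof}

\section{Proofs for models of higher degree}\label{appD}

\begin{proof}[Proof of Proposition \ref{ldc}]
Efremenko \cite{efremenko} constructs, over a fixed finite field $\mathbb F$, codes $\mathbb F^m\to\mathbb F^N$ with $\log\log N\le C\sqrt{\log m\log\log m}$ and a perfectly smooth three-query decoder. This means that, given $i$, the decoder reads three random positions $w_1,w_2,w_3$, each of which is uniformly distributed. On every codeword it returns the $i$-th message symbol with probability one.

Index the $d=N|\mathbb F|$ parameters by pairs (position, symbol), and set
\[
g_i(\theta)=\frac1{\sqrt m}\,\E\sum\theta_{w_1,\alpha_1}\theta_{w_2,\alpha_2}\theta_{w_3,\alpha_3},\qquad i=1,\dots,m.
\]
The expectation is over the randomness of the decoder, and the sum is over the answers $(\alpha_1,\alpha_2,\alpha_3)$ for which it returns $1$. On the cube, every partial derivative of $g_i$ is at most $3|\mathbb F|^2/(N\sqrt m)$ in absolute value. Hence $d\,\Tr F\le9|\mathbb F|^6$.

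Evaluating $g$ at indicators of codewords shows that its image contains $\{0,1\}^m/\sqrt m$. This set has $e^{cm}$ points at mutual distance at least $1/2$. Since $\log\log d=o(\log m)$, the claim follows.
\end{proof}

The next lemma is a compression argument. It shows that the value of a multilinear map at a new random point can be rebuilt from the span of $O(k)$ other random points.

\begin{lemma}\label{multi}
Let $T:(\R^d)^q\to H$ be $q$-linear, with norm at most $\sqrt\mu$. Suppose that every linear map obtained by fixing $q-1$ arguments in $B$ has at most $k$ singular values larger than $\e$. Then
\[
\log\cN\big(T(B^q),\,C_qk^{(q-1)/2}\e\big)\le C_qk\log\big(2k(1+\mu/\e^2)\big).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be a finitely supported probability measure on $B^q$. Let $\alpha\in(0,1)$ be a constant, to be chosen depending only on $q$, and put $m=\lceil k/\alpha\rceil$. Take a disjoint union $\mathcal I=\{0\}\cup\mathcal I_1\cup\dots\cup\mathcal I_q$ with $|\mathcal I_j|=m$, and i.i.d.\ points $x_i=(x_i^1,\dots,x_i^q)\sim\pi$ for $i\in\mathcal I$. For a real array $\xi=(\xi_i^l)$, write
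\[
X^l=\sum_{i\in\mathcal I}\xi_i^lx_i^l,\qquad T[\xi]=T(X^1,\dots,X^q).
\]
For $1\le j\le q+1$, let $\gamma_j$ be the law of $(x,\xi)$ when $\xi$ is independent of $x$ and has the following independent entries. The entry $\xi_i^l$ is standard Gaussian if $i\in\mathcal I_r$ and $l\ge r$, or if $i=0$ and $l\ge j$. All other entries vanish. Under $\gamma_{j+1}$, the value $T[\xi]$ does not involve $x_0$.

\emph{Step 1: removing $x_0$ from slot $j$.} Let $(x,\xi)\sim\gamma_j$ with $j\le q$, and put $\mathcal J=\{0\}\cup\mathcal I_j$. The pairs $(x_i,\xi_i)$, $i\in\mathcal J$, are exchangeable. Let $A$ be the linear map obtained from $T$ by fixing $X^l$ in each slot $l\ne j$. Let $A'$ be its part with singular values larger than $\tau:=\e\prod_{l\ne j}|X^l|$. Then $\rank A'\le k$ and $\|A-A'\|\le\tau$.

Define $Y:\R^{\mathcal J}\to\R^d$ by $Ye_i=x_i^j$. Let $\Pi$ project orthogonally onto the span of the rows of $A'Y$ and of the right singular vectors of $Y$ with singular value larger than $\alpha^{-1/2}$. Since $\|Y\|_F^2\le m+1$, we have $\rank\Pi\le k+\alpha(m+1)$. Exchangeability gives $\E\Pi_{00}\le2\alpha$. Note that $\Pi$ does not depend on the entries $\xi^j$ of slot $j$.

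If $\Pi_{00}>1/2$, which has probability at most $4\alpha$, set $\xi'=\xi$. Otherwise put $v=(I-\Pi)e_0/(1-\Pi_{00})$. Then
\[
v_0=1,\qquad|v-e_0|^2\le2\Pi_{00},\qquad A'Yv=0,\qquad|Yv|\le\sqrt{2/\alpha}.
\]
In this case obtain $\xi'$ from $\xi$ by subtracting $\xi_0^jv$ from $(\xi_i^j)_{i\in\mathcal J}$. The entry $\xi_0'^j$ vanishes, and $T[\xi]-T[\xi']=\xi_0^jAYv$. Given $x$, the $X^l$ are independent and $\E|X^l|^2\le|\mathcal I|$. Hence
\begin{equation}\label{eq:step}
\E\big|T[\xi]-T[\xi']\big|\le\sqrt{2/\alpha}\;\e\,|\mathcal I|^{(q-1)/2}.
\end{equation}
Conditionally on all other variables, the standard Gaussian vector $(\xi_i^j)_{i\in\mathcal I_j}$ has been shifted by a fixed vector of length $|\xi_0^j||v-e_0|$. Such a shift changes its law by at most half this length in total variation. So the law of $(x,\xi')$ is within $4\alpha+\sqrt\alpha\le5\sqrt\alpha$ of $\gamma_{j+1}$.

\emph{Step 2: removing $x_0$ from all slots.} Start from $\gamma_1$ and apply these $q$ transformations in order. The errors in total variation add up. Let $\Omega$ be the set of arrays $\omega$ with $\omega_0^l=0$ for all $l$ and $|\omega|^2\le q|\mathcal I|/\alpha$. Under $\gamma_{j}$ with $j=q+1$, the array lies in $\Omega$ with probability at least $1-\alpha$. Combine this with \eqref{eq:step} and Markov's inequality. With $\gamma_1$-probability at least $1-C_q\sqrt\alpha$, there is $\omega\in\Omega$ such that
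\begin{equation}\label{eq:omega}
\big|T[\xi]-T[\omega]\big|\le2q\,\alpha^{-1}\e\,|\mathcal I|^{(q-1)/2}.
\end{equation}

\emph{Step 3: recovering $T(x_0)$.} Let $(x,\xi)\sim\gamma_1$, and let $\tilde\xi^1,\dots,\tilde\xi^q$ be new standard Gaussians. For $E\subset\{1,\dots,q\}$, obtain $\xi^E$ by replacing $\xi_0^l$ with $\tilde\xi^l$ for $l\in E$. Each pair $(x,\xi^E)$ has law $\gamma_1$, and multilinearity gives
\[
\sum_E(-1)^{|E|}T[\xi^E]=T(x_0)\prod_{l=1}^q(\xi_0^l-\tilde\xi^l).
\]
With probability at least $1-C_q\sqrt\alpha$, every factor of the product is at least $\sqrt\alpha$ in absolute value, and \eqref{eq:omega} holds for all $2^q$ arrays. Fix $\alpha$ so that this probability is at least $1/2$. On this event, $T(x_0)$ is within $\eta:=C_qk^{(q-1)/2}\e$ of
\[
\Sigma=\Big\{s\sum_E(-1)^{|E|}T[\omega^E]:\ |s|\le\alpha^{-q/2},\ \omega^E\in\Omega\Big\}.
\]
This set depends only on $(x_i)_{i\ne0}$. It is the image of a set of dimension at most $C_qk$ and diameter at most $C_q\sqrt k$, under a map with Lipschitz constant at most $C_q\sqrt\mu\,k^q$. Therefore $\log\cN(\Sigma,\e)\le C_qk\log(2k(1+\mu/\e^2))$.

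Finally, let $\pi$ be uniform on a finite set whose images under $T$ are pairwise more than $2(\eta+\e)$ apart. For some realization of $(x_i)_{i\ne0}$, at least half of these images lie within $\eta$ of $\Sigma$. So the set has at most $2\cN(\Sigma,\e)$ elements. This bounds the packing number of $T(B^q)$, and hence its covering number.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
Write $g(\theta)=g(0)+\sum_{r=1}^qT_r(\theta,\dots,\theta)$, with $T_r$ symmetric and $r$-linear. Then $Dg(s\theta)=\sum_rr\,s^{r-1}T_r(\theta,\dots,\theta,\cdot)$. Interpolate at $q$ values $s\in[0,1]$ and polarize. For $u^1,\dots,u^{r-1}\in B$, this expresses $T_r(u^1,\dots,u^{r-1},\cdot)$ as a combination of at most $C_q$ Jacobians of $g$ at points of $B$, with coefficients bounded by $C_q$. This operator therefore has norm at most $C_q\sqrt\mu$, and at most $C_qk$ singular values larger than $C_q\e$. Apply Lemma \ref{multi} to each $T_r$ and add the resulting nets.

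For optimality, let $g(\theta)=(\theta_1^q,\dots,\theta_d^q)/q$. On $B$ we have $\lambda_i(F)\le i^{-(q-1)}$. So the hypotheses hold for every $k$, with $\mu=1$ and $\e=k^{-(q-1)/2}$. With a smaller exponent, the covering radius would tend to zero as $k\to\infty$. But $g(B)$ contains the $d$ points $e_i/q$, and $d$ is arbitrary.
\end{proof}

\end{document}
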